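# Finite sum approximations to the Dirichlet process for all sample sizes at once

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Dirichlet process; finite-dimensional prior; Gaussian quadrature; inclusion–exclusion; Lévy measure; Pitman–Yor process; random partition.

*MSC 2020:* Primary 60G57; secondary 62F15, 41A55.

**Abstract:** We ask how many atoms a single prior needs to reproduce, with relative error ε and for every sample size, the probability of every clustering with at most $k$ clusters. For the Dirichlet process with mass α and a nonatomic base distribution, the answer has order $k+\log\log(1/\varepsilon)$. If $k=o(N)$, the best prior with $N$ atoms has error $\exp[-\exp\{(1+o(1))N/(2\alpha)\}]$. The usual truncations converge at best exponentially, and the finite-dimensional Dirichlet prior has unbounded relative error. For the Pitman–Yor process with discount $0<\sigma<1$, and for $\varepsilon\le 1/(2k)$, the number of atoms needed has order $k^{1-\sigma}s^\sigma(k+s)^\sigma$, where $s=\log(1/\varepsilon)$. Conditionally on there being at most $k$ clusters, the new priors reproduce the posterior of the latent values in a mixture model to within $2\varepsilon$, for every kernel and data set.

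## 1. INTRODUCTION

The Dirichlet process DP(αH) of Ferguson (1973) has infinitely many atoms. Many algorithms replace it by a random measure

$$\mathcal Q(\cdot)=\sum_{i=1}^N p_i\,\delta_{Z_i}(\cdot),\tag{1}$$

where the $Z_i$ are iid with law $H$, independent of random weights $p_i\ge0$ that sum to one. We call (1) an *$N$-atom prior*. Throughout, $H$ is a nonatomic distribution on a Polish space.

Two choices are standard. One truncates the stick-breaking sum of Sethuraman (1994), as in Ishwaran & James (2001). The other is the finite-dimensional Dirichlet prior, with Dirichlet$(\alpha/N,\ldots,\alpha/N)$ weights. Let $D_N$ and $D_\infty$ count the distinct values in a sample of size $n$ from the latter prior and from DP(αH). Ishwaran & Zarepour (2002, Theorem 3) proved that

$$\frac{N!}{N^k(N-k)!}\le\frac{\Pr\{D_N=k\}}{\Pr\{D_\infty=k\}}\le n^{\alpha k/N},\qquad k\le\min(n,N).\tag{2}$$

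Their argument applies to each partition separately. A relative bound of this kind survives conditioning on any data, however improbable under the prior, whereas an $\mathcal L_1$ bound on marginal densities controls only an average over data sets. But (2) deteriorates as $n$ grows, and it improves only slowly with $N$. We determine how well an $N$-atom prior can do when the bound must hold for all $n$.

### 1.1. Relative error over all sample sizes.

Our target $\mathcal P$ is the two-parameter process PY(σ, θ) of Pitman & Yor (1997), with $0\le\sigma<1$ and $\theta>-\sigma$. The Dirichlet process is the case $\sigma=0$, $\theta=\alpha$. For positive integers $\mathbf n=(n_1,\ldots,n_\ell)$ with sum $n$, put

$$S_{\mathbf n}(p)=\sum_{i_1,\ldots,i_\ell\ \mathrm{distinct}}p_{i_1}^{n_1}\cdots p_{i_\ell}^{n_\ell}.$$

The ties in a sample of size $n$ form a specified partition with cell sizes $\mathbf n$ with probability $\mathrm E\,S_{\mathbf n}(p)$. Write this probability as $\pi(\mathbf n)$ under $\mathcal P$ and $\pi_{\mathcal Q}(\mathbf n)$ under $\mathcal Q$. Define

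$$\Delta_k(\mathcal Q)=\max_{\ell\le k}\ \sup_{n_1,\ldots,n_\ell\ge1}\left|\log\frac{\pi_{\mathcal Q}(\mathbf n)}{\pi(\mathbf n)}\right|.$$

Let $N(k,\varepsilon)$ be the least $N$ for which some $N$-atom prior has $\Delta_k\le\varepsilon$. The restriction on the number of cells is unavoidable, since (1) never produces more than $N$ of them. In particular, $N(k,\varepsilon)\ge k$.

Below, $c$ and $C$ are positive constants that depend only on $(\sigma,\theta)$ and may change from line to line. The constant $C_\delta$ may also depend on δ.

### 1.2. Earlier work.

Ishwaran & James (2001) and Campbell, Huggins, How & Broderick (2019) bound the $\mathcal L_1$ error caused by truncation. These bounds grow with $n$. They decrease exponentially in $N$ for the Dirichlet process and polynomially for power-law priors; see also Arbel, De Blasi & Prünster (2019). Approximations with exchangeable weights are studied by Lijoi, Prünster & Rigon (2020), Lee, Miscouridou & Caron (2023) and Nguyen, Huggins, Masoero, Mackey & Broderick (2024). Ascolani (2026) gives asymptotic guarantees for truncated posteriors when the data come from a finite mixture. The exact two-stage representation of Mena, Merkatas, Nicoleris & Rodríguez (2026) uses an unbounded random number of atoms.

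Several of our tools are borrowed. Harris (1959) applied moment problems to species sampling, and our lower bounds use the polynomial method for support size, as in Wu & Yang (2019). Argiento, Bianchini & Guglielmi (2016) obtained a finite Lévy measure by deleting small jumps, where we use quadrature. The link between low-degree polynomials and inclusion–exclusion is familiar from Linial & Nisan (1990).

### 1.3. Results and plan.

Our main result, Theorem 3, shows that for the Dirichlet process and every $\delta>0$,

$$\max\{k,\ 2\alpha\log\log(1/\varepsilon)-C\}\le N(k,\varepsilon)\le(1+\delta)\,2\alpha\log\log(1/\varepsilon)+C_\delta k$$

for all $k\ge1$ and $0<\varepsilon\le1/3$. The optimal rate of convergence is therefore doubly exponential. Theorem 4 gives the order of $N(k,\varepsilon)$ when $\sigma>0$ and $\varepsilon\le1/(2k)$.

The construction has two steps. Section 2 keeps $2k+1$ terms of a Ferguson sum and replaces the Lévy measure of the rest by a Gaussian quadrature rule. This gives the required accuracy, but with an unbounded random number of atoms. Section 3 imposes a fixed bound on that number without changing the probability of any partition with at most $k$ cells. Section 4 treats posteriors. Proofs are in the Appendix.

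## 2. FERGUSON'S SUM WITH A QUADRATURE TAIL

### 2.1. An exact representation.

Fix $k\ge1$, put $m=2k$, and choose $R\in[1,m]$. When $\sigma=0$ we always take $R=1$. Let $g$ equal $0$ on $(0,1]$, $1/2$ on $(1,R]$ and $1$ on $(R,\infty)$, and set

$$\rho_1(dx)=g(x)x^{-1-\sigma}dx,\qquad \rho_0(dx)=\{1-g(x)\}x^{-1-\sigma}dx.$$

A *configuration* $\omega=(a_1,\ldots,a_m,W,x_1,x_2,\ldots)$ is a list of unnormalized weights, with sum $T$. Let μ be the product of three measures:

1. For the *leading weights* $a_1,\ldots,a_m$, the measure $\rho_1^{\otimes m}$.
2. For $W$, the law on the values $1$ and $R$ with probabilities proportional to $1$ and $R^{-\sigma}$.
3. For the *tail* $\{x_i\}$, the law of a Poisson process with random intensity $\Lambda\rho_0$. Here $\Lambda=\alpha$ if $\sigma=0$. Otherwise Λ is gamma distributed with shape $m+1+\theta/\sigma$ and scale $\sigma\mathrm E(W^\sigma)\le2$.

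LEMMA 1. *The measure $T^{-\theta}\mu$ is finite. If ω is drawn from its normalization, then the weights $\omega/T$, placed at iid points from $H$, define the process $\mathcal P$.*

This is a version of known changes of measure (Pitman & Yor 1997; Arratia, Barbour & Tavaré 1999). For $R=1$ it describes Ferguson's ranked jumps in units of the $(m+1)$st. For $R>1$ it uses one of the randomly reordered sums of Ishwaran & Zarepour (2002, Theorem 1).

### 2.2. Replacing the tail.

Let ν be the measure on $d$ points of $(0,R)$ such that $x\,\nu(dx)$ is the Gaussian quadrature rule for $x\,\rho_0(dx)$; see Szegő (1975). Then

$$\int f\,d\nu=\int f\,d\rho_0\quad\text{for polynomials $f$ of degree at most $2d$ with $f(0)=0$.}\tag{3}$$

Define $\tilde\mu$ in the same way as μ, with ν in place of $\rho_0$. Let $\tilde{\mathcal P}$ be the prior obtained from $T^{-\theta}\tilde\mu$ as in Lemma 1. Its tail has finitely many points.

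THEOREM 1. *There is a constant $C_1\ge1$, depending only on $(\sigma,\theta)$, with the following property. If $0<\varepsilon\le1/2$ and $d\ge C_1\max\{R,\log(k/\varepsilon)\}$, then $\tilde{\mathcal P}$ is well defined and $\Delta_k(\tilde{\mathcal P})\le\varepsilon$. The total mass of ν satisfies*

$$|\nu|=2\sum_{i=1}^d\frac1i\quad(\sigma=0),\qquad |\nu|\le C(d^2/R)^\sigma\quad(\sigma>0).\tag{4}$$

The sample size plays no role because at least $k$ leading atoms remain unoccupied. A large cell is much more likely to occupy a leading atom than a tail atom, so only small cells test the quadrature rule.

## 3. PRIORS WITH A FIXED NUMBER OF ATOMS

### 3.1. Removing the long configurations.

Conditioning $\tilde{\mathcal P}$ on having few atoms would discard far more probability than the error we are aiming for. Instead, we cancel the long configurations exactly.

Assign disjoint groups of tail points to the $m$ leading atoms. Each group can be kept or absorbed into its leading atom, and neither choice changes $T$. Each term of $S_{\mathbf n}$ involves at most $k$ atoms, so it depends on at most $k$ of these $2k$ choices. Inclusion–exclusion therefore replaces a long configuration by a signed combination of shorter ones. We show that the negative terms are dominated by the mass already present.

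THEOREM 2. *In the setting of Theorem 1, put $t=1+|\nu|$ and let $\delta>0$. There is an $N$-atom prior that gives exactly the same probability as $\tilde{\mathcal P}$ to every partition with at most $k$ cells, for every sample size, where*

$$N\le(1+\delta)\alpha t+C_\delta k\quad(\sigma=0),\qquad N\le Ckt\quad(\sigma>0).$$

### 3.2. The optimal number of atoms.

THEOREM 3. *Let $\mathcal P=\mathrm{DP}(\alpha H)$. For all $k\ge1$, $0<\varepsilon\le1/3$ and $\delta>0$,*

$$\max\{k,\ 2\alpha\log\log(1/\varepsilon)-C\}\le N(k,\varepsilon)\le(1+\delta)\,2\alpha\log\log(1/\varepsilon)+C_\delta k.$$

*Consequently, if $N\to\infty$ and $1\le k=o(N)$, the infimum of $\Delta_k$ over $N$-atom priors is*

$$\exp\left[-\exp\left\{(1+o(1))\frac{N}{2\alpha}\right\}\right].$$

The error is still doubly exponentially small when $k$ is a sufficiently small fixed fraction of $N$.

THEOREM 4. *Let $\mathcal P=\mathrm{PY}(\sigma,\theta)$ with $0<\sigma<1$. For all $k\ge1$ and $0<\varepsilon\le1/(2k)$, with $s=\log(1/\varepsilon)$,*

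$$c\,k^{1-\sigma}s^\sigma(k+s)^\sigma\le N(k,\varepsilon)\le C\,k^{1-\sigma}s^\sigma(k+s)^\sigma.$$

Thus order $k(\log 2k)^\sigma$ atoms are necessary and sufficient for error $1/(2k)$. For fixed $k$, the logarithm of the reciprocal of the optimal error has order $N^{1/(2\sigma)}$.

### 3.3. Comparison with the usual approximations.

For the finite-dimensional Dirichlet prior, the ratio for the one-cell partition is $\prod_{i<n}\{1+\alpha/(iN)\}$. It diverges with $n$, so $\Delta_1=\infty$ for every $N$.

Truncations are limited already at $n=2$. Let $p_*$ be the $(N+1)$st largest weight of $\mathcal P$. Suppose the atoms are merged into $N$ groups, as happens when the remainder of any series is put in one atom. Two of the $N+1$ largest atoms must share a group, so $\sum p_i^2$ increases by at least $p_*^2$. If instead the $N$ largest weights are kept and renormalized, with discarded mass $r$, the increase is at least

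$$p_*(1-r)\{(1-r)^{-2}-1\}-rp_*\ge rp_*\ge p_*^2.$$

In both cases $\Delta_1\ge\log(1+\mathrm Ep_*^2)$. For $\sigma=0$ this is at least $e^{-CN}$, as one sees by requiring the first $N+1$ stick proportions to lie in $[1/3,2/3]$. For $\sigma>0$ it is at least $cN^{-2/\sigma}$, since $N^{1/\sigma}p_*$ has a positive almost sure limit (Pitman & Yor 1997).

*Remark.* Some common priors cannot be approximated in this sense at all. By the Cauchy–Schwarz inequality, every $N$-atom prior satisfies $\pi_{\mathcal Q}(n,1,1)\le N\pi_{\mathcal Q}(n,2)$. Consider the normalized generalized gamma process, with Lévy density proportional to $x^{-1-\sigma}e^{-x}$ and $0<\sigma<1$. By the partition formula in James, Lijoi & Prünster (2009), its corresponding ratio is a constant times the mean of $(1+u)^\sigma$, under a density proportional to $\{u/(1+u)\}^{n+1}$ times a fixed positive integrable function. This mean diverges with $n$. For that target, $\Delta_3=\infty$ for every $N$-atom prior.

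## 4. POSTERIORS IN HIERARCHICAL MODELS

Consider the model

$$X_i\mid Y_i\overset{\rm ind}{\sim}f(X_i\mid Y_i),\qquad Y_i\mid P\overset{\rm iid}{\sim}P,\qquad i=1,\ldots,n.$$

Let $D$ count the distinct values in $\mathbf Y=(Y_1,\ldots,Y_n)$. Write Π and $\Pi_{\mathcal Q}$ for the posterior laws of $\mathbf Y$ when $P$ has prior $\mathcal P$ and $\mathcal Q$, and $m_{\mathcal P}$ and $m_{\mathcal Q}$ for the marginal densities of $\mathbf X$. Let $\|\cdot\|$ be total variation distance, with maximum value one.

THEOREM 5. *(a) Suppose that $\Delta_k(\mathcal Q)\le\varepsilon$. For every $n$, every kernel $f$ and every $\mathbf X$ for which $\Pi(\cdot\mid\mathbf X,D\le k)$ is defined,*

$$\|\Pi_{\mathcal Q}(\cdot\mid\mathbf X,D\le k)-\Pi(\cdot\mid\mathbf X,D\le k)\|\le2\varepsilon.\tag{5}$$

*Also $\int|m_{\mathcal Q}-m_{\mathcal P}|\le2\varepsilon+2\Pr_{\mathcal P}\{D>k\}$.*

*(b) Let $\mathcal P=\mathrm{DP}(\alpha H)$, $k\ge2$ and $0<\eta\le1/3$. If an $N$-atom prior makes the left side of (5) at most η for all $n$, $f$ and $\mathbf X$ for which it is defined, then $N\ge2\alpha\log\log(1/\eta)-C$.*

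Hence the finite posterior, restricted to $D\le k$, is within $2\varepsilon+\Pi(D>k\mid\mathbf X)$ of the full nonparametric posterior. The number of atoms can be chosen from the number of clusters that the data support, whatever the sample size. Part (b) shows that the doubly exponential rate is optimal for posteriors too.

*Remark.* Theorem 5 concerns the latent values, not the posterior law of $P$ itself. The prior in Theorem 2 is given by a geometrically convergent series, and we do not analyze a sampler for it. The best coefficient of $k$ in Theorem 3 remains open.

## APPENDIX: PROOFS

*Proof of Lemma 1:* Let $\sigma=0$, and let $y$ be the $(m+1)$st largest jump of the gamma process with Lévy density $\alpha e^{-x}/x$. Together with the larger jumps $v_1,\ldots,v_m$, taken in random order, it has density proportional to

$$\frac{e^{-y}}y\prod_{i=1}^m\frac{e^{-v_i}}{v_i}\ \exp\left(-\alpha\int_y^\infty e^{-x}\frac{dx}x\right).$$

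Given these, the smaller jumps $v$ have density $\exp\{-\sum v+\alpha\int_0^y(1-e^{-x})\,dx/x\}$ relative to a Poisson process with intensity $\alpha\,dx/x$ on $(0,y)$. The second integral minus the first equals $\log y$ plus a constant. After all jumps are divided by $y$, the law of $(y,\omega)$ is therefore proportional to $y^{\alpha-1}e^{-yT}dy\,\mu(d\omega)$. Integrating out $y$ proves the claim.

For $\sigma>0$, take iid copies $W_i$ of $W$ and unit-rate Poisson arrival times $\Gamma_i$. The points $W_i\Gamma_i^{-1/\sigma}$ are the jumps of a stable subordinator. Tilting by their sum to the power $-\theta$ and normalizing gives PY(σ, θ) (Pitman & Yor 1997).

Multiply all points by $\Gamma_{m+1}^{1/\sigma}$. Before tilting, the first $m$ in random order are iid with law proportional to $\rho_1$. They are independent of $W_{m+1}$, of $\Gamma_{m+1}$ and of the remaining points. Given $\Gamma_{m+1}$, the remaining points are Poisson with intensity $\sigma\mathrm E(W^\sigma)\Gamma_{m+1}\rho_0$. The tilt becomes $\Gamma_{m+1}^{\theta/\sigma}T^{-\theta}$, as required. □

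We next record a calculation with Jacobi polynomials. Write $x^{[j]}=x(x+1)\cdots(x+j-1)$. For $\vartheta>-\sigma$, the one-cell probabilities of PY(σ, ϑ) are

$$\pi_\vartheta(j)=\frac{(1-\sigma)^{[j-1]}}{(1+\vartheta)^{[j-1]}}=\mathrm E(V^{j-1}),\qquad V\sim\mathrm{Beta}(1-\sigma,\vartheta+\sigma).$$

The orthogonal polynomial of degree $d$ for this beta law is

$$J(x)=\sum_{i=0}^d(-1)^i\binom di\frac{(d+\vartheta)^{[i]}}{(1-\sigma)^{[i]}}\,x^i.$$

Write $1-J(x)^2=\sum_{j=1}^{2d}c_jx^j$ and $L_d(\vartheta)=\sum_jc_j\pi_\vartheta(j)$.

LEMMA 2. *We have $L_d(\vartheta)=\mathrm E[\{1-J(V)\}/V]$, and*

$$L_d(\vartheta)=\begin{cases}\dfrac1\sigma\left\{\dfrac{d!\,(\vartheta+\sigma)^{[d]}}{(1-\sigma)^{[d]}(1+\vartheta)^{[d-1]}}-\vartheta\right\},&\sigma>0,\\[3mm] \vartheta\displaystyle\sum_{i=1}^d\left(\frac1i+\frac1{\vartheta+i-1}\right),&\sigma=0.\end{cases}\tag{6}$$

*Moreover, $\sum_j|c_j|\pi_\vartheta(j)\le(2+\vartheta)C^d$ for all $\vartheta\ge\theta$.*

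*Proof:* The first identity holds because $J$ is orthogonal to $(1-J)/x$. If $\sigma\vartheta\ne0$, termwise integration gives

$$L_d(\vartheta)=(\vartheta/\sigma)\{{}_3F_2(-d,d+\vartheta,-\sigma;\vartheta,1-\sigma;1)-1\}.$$

By the Pfaff–Saalschütz formula, the hypergeometric sum is $d!\,(\vartheta+\sigma)^{[d]}/\{\vartheta^{[d]}(1-\sigma)^{[d]}\}$. The other cases of (6) follow by continuity.

The bounds $(1-\sigma)^{[i]}\ge(1-\sigma)^ii!$ and $(1-\sigma)^{[j-1]}\le j!$ give

$$|c_j|\pi_\vartheta(j)\le4^d\left(\frac2{1-\sigma}\right)^j(\vartheta+j)\prod_{i=1}^j\frac{2d+\vartheta}{i+\vartheta}.$$

The last product is at most $(Cd)^j/j!\le e^{Cd}$. □

*Proof of Theorem 1:*

**Step 1: the quadrature rule.** For $\sigma=0$, the nodes are the zeros of $J$ with $\vartheta=1$. Hence $|\nu|=\int(1-J)\,d\nu=L_d(1)$, which is the first part of (4).

For odd $r$, let $F_r(z)=\{\sin(r\arcsin z)/(rz)\}^2$. This is an even polynomial of degree $2r-2$. It is at most $\min\{1,(rz)^{-2}\}$ on $[-1,1]$, and at least $4/\pi^2$ for $|z|\le1/r$. Apply (3) to $xF_r\{(x-i)/R\}$, where $0\le i<R$ and $r$ is the largest odd integer not exceeding $R$. As $r\ge R/3$, we obtain

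$$\int_{[i,i+1]}x\,\nu(dx)\le C\int_0^\infty x^{-\sigma}\min\{1,(x-i)^{-2}\}\,dx\le C(1+i)^{-\sigma}.\tag{7}$$

This holds trivially for $i\ge R$, and it holds for $\rho_0$ as well.

Now let $\sigma>0$ and $R/d^2\le y\le R$. Apply (3) to $xF_r(\sqrt{x/R})$, with $r$ the largest odd integer not exceeding $\sqrt{R/y}$. This gives

$$\int_{(0,y]}x\,\nu(dx)\le C\int_0^\infty x^{-\sigma}\min(1,y/x)\,dx\le Cy^{1-\sigma}.\tag{8}$$

The smallest Gaussian node for a weight $w$ is the minimum of $\int xf^2w/\int f^2w$ over nonzero polynomials $f$ of degree less than $d$. For $w=x^{-\sigma}$ on $(0,R)$, this node is at least $R/|J'(0)|\ge cR/d^2$, where $\vartheta=1-\sigma$. Our weight lies between $w/2$ and $w$, so its nodes are also at least $cR/d^2$. Summing (8) over dyadic intervals proves the second part of (4).

**Step 2: an integral for the partition probabilities.** Fix $\mathbf n$ with $\ell\le k$ parts. For $u>0$ and integers $b\ge0$, put

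$$A_b=\int a^be^{-ua}\rho_1(da),\qquad h_b=A_b/A_0\ge1,\qquad E_b=\mathrm E(W^be^{-uW}).$$

Also put $\psi=\int(1-e^{-ux})\rho_0(dx)$ and, for $b\ge1$, $B_b=\int x^be^{-ux}\rho_0(dx)$. Define

$$\Phi(y_1,\ldots,y_\ell)=\sum\frac{m!}{(m-|I_1|)!}\,E_{n(I_2)}\prod_{j\in I_1}h_{n_j}\prod_{j\in I_3}y_j.$$

The sum is over decompositions of $\{1,\ldots,\ell\}$ into disjoint sets $I_1,I_2,I_3$ with $|I_2|\le1$, and $n(I_2)=\sum_{j\in I_2}n_j$. The three sets index the cells that occupy leading atoms, the atom $W$ and tail atoms. The gamma integral for $T^{-n-\theta}$ and the Mecke formula for Poisson processes give

$$Z(\mathbf n):=\Gamma(n+\theta)\int T^{-n-\theta}S_{\mathbf n}(\omega)\,d\mu=\int_0^\infty\mathrm E\,I(u,\Lambda)\,du,$$

where

$$I(u,\lambda)=u^{n+\theta-1}A_0^me^{-\lambda\psi}\,\Phi(\lambda B_{n_1},\ldots,\lambda B_{n_\ell}).$$

Tildes denote the same quantities with ν in place of $\rho_0$. We split both integrals at $u_0=d/(8R)\ge C_1/8$.

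**Step 3: large $u$.** For $u\ge1$, use $A_0\le e^{-u}/u$ and bound $A_b$ below on the intervals $[i+1,i+2]$. This gives

$$h_b\ge c\sum_{i\ge1}i^{-1-\sigma}(i+1)^be^{-ui}.$$

With (7) and $h_b\ge1$, it follows that $B_b,\tilde B_b\le Ch_b$ and $E_b\le CR^2h_b$. Set

$$G(u)=m^\ell u^{n+\theta-1}A_0^{m-\ell}\prod_jA_{n_j}.$$

Since $R\le m$ and $\mathrm E(m+1+C\Lambda)^\ell\le(Cm)^\ell$, both $\mathrm EI(u,\Lambda)$ and $\mathrm E\tilde I(u,\Lambda)$ are at most $C^mG(u)$ for $u\ge1$.

For $1\le u\le2$ we have $\psi\le C$ and $E_0\ge c$. Keep only the term $I_1=\{1,\ldots,\ell\}$, and apply Jensen's inequality with $\mathrm E\Lambda\le Cm$. We get $Z(\mathbf n)\ge C^{-m}\int_1^2G(v)\,dv$.

Both $e^uA_0$ and

$$u^{b-\sigma}A_b=\int_0^\infty g(x/u)\,x^{b-1-\sigma}e^{-x}dx$$

are nonincreasing in $u$. As $\ell\le m/2$, this implies $G(u)\le u^{Cm}e^{-m(u-2)/2}G(v)$ for $1\le v\le2\le u$, whatever the cell sizes. The contribution of $u>u_0$ to either integral, divided by $Z(\mathbf n)$, is thus at most

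$$\int_{u_0}^\infty(Cu)^{Cm}e^{-mu/2}du\le e^{-mu_0/4}\le e^{-d/32},\tag{9}$$

provided $C_1$ is large.

**Step 4: small $u$.** Let $u\le u_0$. The density of $e^{-ua}\rho_1(da)$ at $a+2R$ is at least $(3R)^{-2}e^{-2uR}$ times its value at $a$. Therefore

$$R^b\le9R^2e^{d/4}2^{-b}h_b.\tag{10}$$

Also $\int x\,d\nu=\int x\,d\rho_0\le CR$. Expand $e^{-ux}$ to degree $d-1$, with remainder at most $(ux)^d/d!$. Since $uR\le d/8$, (3) gives

$$|\tilde\psi-\psi|\le C(e/8)^d,\qquad|\tilde B_b-B_b|\le CR^b(e/8)^d\quad(1\le b\le d).$$

For $b>d$, use $B_b,\tilde B_b\le CR^b$. In both cases (10) yields

$$|\tilde\psi-\psi|\le\eta,\qquad|\tilde B_b-B_b|\le\eta h_b,\qquad\text{where }\eta=Cm^2e^{-d/3}.$$

The polynomial Φ is multilinear. Moving a set $A$ of indices from $I_3$ to $I_1$ does not decrease the factorial coefficient. So $\big(\prod_{j\in A}h_{n_j}\big)\partial_A\Phi\le\Phi$ at nonnegative arguments, where $\partial_A$ is the mixed derivative in the variables indexed by $A$. Expanding Φ about $(\lambda B_{n_j})$ now gives

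$$|\tilde I(u,\lambda)-I(u,\lambda)|\le\{e^{(\ell+1)\lambda\eta}-1\}\,I(u,\lambda).$$

If $\sigma=0$, then $\lambda=\alpha$. If $\sigma>0$, weighting the law of Λ by $I(u,\cdot)$ gives a mixture of gamma laws with shapes at most $Cm$ and scales at most $2$. In either case, the relative error after averaging over Λ is at most $Cm^2\eta$, as long as $m^2\eta$ is small.

Together with (9), this proves that for large $C_1$,

$$|\tilde Z(\mathbf n)/Z(\mathbf n)-1|\le Cm^4e^{-d/32}\le\varepsilon/4.$$

The case $\mathbf n=(1)$ shows that $T^{-\theta}\tilde\mu$ is finite and compares the two normalizing constants. Dividing by them gives $\Delta_k(\tilde{\mathcal P})\le\varepsilon$. □

*Proof of Theorem 2:* Add a unit mass at the origin to ν. This creates only zero weights and makes the total mass equal to $t$. List the tail in random order. Under $\tilde\mu$ it consists of $M$ iid points with law $\nu/t$, where $M$ is Poisson$(\Lambda t)$ given Λ. Write $w_i=\Pr\{M=i\}$, and let $\tilde\mu_M$ be the restriction of $\tilde\mu$ to tails of length $M$.

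**Step 1: absorbing one group.** Let $x_1,\ldots,x_q$ be iid with law $\nu/t$. We claim that the convolution of $\rho_1$ with the law of their sum is at most $\beta(q)\rho_1$, where

$$\beta(q)=C(1+q/t)^3.\tag{11}$$

Put $U=\sum\min(x_i,1)$. By (7), $\operatorname{var}U\le\mathrm EU\le Cq/t$. If $a>1$ and $z=a+\sum x_i$, then $z\le(1+U)\max(a,x_1,\ldots,x_q)$. Hence

$$z^{1+\sigma}\le(1+U)^2\Big\{a^{1+\sigma}+\sum_ix_i^{1+\sigma}1(x_i>1)\Big\}.$$

Let $r_1$ be the density of $\rho_1$. For fixed $z$, multiply this inequality by $r_1(z-\sum x_i)$ and take expectations. The first term contributes at most $\mathrm E(1+U)^2$. The other terms vanish if $\sigma=0$. If $\sigma>0$, then (7) and the summability of $i^{-1-\sigma}$ give

$$\sup_v\int_{x>1}x^{1+\sigma}r_1(v-x)\,\nu(dx)\le C.$$

Conditioning the $i$th term on the other $q-1$ points, we see that these terms contribute at most $C(q/t)\,\mathrm E(2+U)^2$ in total. Since $g\ge1/2$ on $(1,\infty)$, (11) follows.

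**Step 2: a signed replacement.** Suppose that $0<\kappa\le1/2$, $\gamma>0$ and positive integers $q_0,M_0$ satisfy $M_0\ge mq_0/\kappa$ and

$$\frac{w_{i+1}}{w_i}\le e^{-\gamma}\ \text{ for } i\ge(1-\kappa)M_0,\qquad e^{-\gamma q}\beta(q)\le\frac1{36}\ \text{ for } q\ge q_0.\tag{12}$$

They are chosen in Step 4. Call a configuration *long* if $M>M_0$, and *short* otherwise.

Given a long ω, put $q=\lfloor\kappa M/m\rfloor\ge q_0$, and divide the last $mq$ tail points into $m$ consecutive groups. For $A\subset\{1,\ldots,m\}$, form $\omega_A$ as follows: for each $i\notin A$, delete group $i$ and add its sum to $a_i$. This preserves $T$.

Let $\phi(\omega)=S_{\mathbf n}(\omega/T)$, where $\mathbf n$ has at most $k$ parts. Regard deleted weights as zeros. Each monomial of $\phi(\omega_A)$ then depends on at most $k$ of the indicators $1(i\in A)$. So $\phi(\omega_A)$ is a multilinear polynomial of degree at most $k$ in these indicators, and Möbius inversion gives

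$$\phi(\omega)=\sum_{|B|\le k}\ \sum_{A\subset B}(-1)^{|B\setminus A|}\phi(\omega_A).\tag{13}$$

Let $\mathsf K$ be the signed kernel on long configurations defined by the right side of (13). It does not depend on $\mathbf n$. It has at most $3^m=9^k$ terms, and each term absorbs $j\ge k$ groups.

Fix one term and put $M'=M-jq\ge(1-\kappa)M$. The groups are independent and go to different leading atoms. By (11) and (12), the image of $\tilde\mu_M$ under $\omega\mapsto\omega_A$ is at most

$$(w_M/w_{M'})\,\beta(q)^j\,\tilde\mu_{M'}\le36^{-k}\tilde\mu_{M'}.$$

For this term, at most two values of $M$ lead to a given $M'$. Indeed, $M=M'+jq$, and $q(1-\kappa j/m)$ must lie in $(\kappa M'/m-1,\ \kappa M'/m]$, where $1-\kappa j/m\ge1/2$.

Let $\mu_0$ be the probability measure proportional to $T^{-\theta}\tilde\mu$. Since $T$ is preserved, the same bounds apply to it, and

$$(1_{\rm long}\,\mu_0)|\mathsf K|\le2\cdot9^k\cdot36^{-k}\mu_0\le\mu_0/2.\tag{14}$$

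**Step 3: iteration.** Define $\mu_{i+1}=(1_{\rm long}\,\mu_i)\mathsf K$. By (14), $|\mu_i|\le2^{-i}\mu_0$. Therefore

$$\mu^*=1_{\rm short}\sum_{i\ge0}\mu_i$$

is a finite nonnegative measure. By (13), $\mu_i(\phi)=\mu_i(\phi1_{\rm short})+\mu_{i+1}(\phi)$. Since $0\le\phi\le1$, summing over $i$ gives $\mu^*(\phi)=\mu_0(\phi)$. The case $\mathbf n=(1)$ shows that $\mu^*$ is a probability measure. It defines the required prior, with $N=m+1+M_0$.

**Step 4: the parameters.** If $\sigma=0$, then $w_{i+1}/w_i=\alpha t/(i+1)$. Choose $\gamma=\kappa\le1/2$ with $e^\kappa/(1-\kappa)\le1+\delta$. As $t\ge1$, we can choose $q_0$ depending only on $(\alpha,\delta)$. Then $M_0=\lceil(1+\delta)\alpha t+mq_0/\kappa\rceil$ satisfies (12).

If $\sigma>0$, let $r\le Cm$ and $\zeta\le2$ be the shape and scale of Λ. For $i\ge6rt$,

$$\frac{w_{i+1}}{w_i}=\frac{r+i}{i+1}\cdot\frac{\zeta t}{1+\zeta t}\le\exp\left(\frac r{i+1}-\frac1{3t}\right)\le e^{-1/(6t)}.$$

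Take $\kappa=1/2$, $\gamma=1/(6t)$, $q_0=\lceil Ct\rceil$ with $C$ large, and $M_0=\lceil12rt+2mq_0\rceil$. □

*Proof of Theorem 3:* For the upper bound, apply Theorems 1 and 2 with $d=\lceil C_1\log(k/\varepsilon)\rceil$. Then $t\le2\log\log(1/\varepsilon)+2\log k+C$.

For the lower bound, use Lemma 2 with $\vartheta=\alpha$. Every $N$-atom prior satisfies

$$N\ge\mathrm E\sum_{i=1}^N\{1-J(p_i)^2\}=\sum_{j=1}^{2d}c_j\pi_{\mathcal Q}(j).\tag{15}$$

If $\Delta_k(\mathcal Q)\le\varepsilon$, the right side is at least $L_d(\alpha)-C^d\varepsilon$. By (6), $L_d(\alpha)\ge2\alpha\log d-C$. Take $d=\lfloor c\log(1/\varepsilon)\rfloor$ with $c$ small enough that $C^d\varepsilon\le1$. If this gives $d=0$, the claimed bound holds after enlarging $C$. The last assertion follows by letting δ decrease to zero. □

*Proof of Theorem 4:* For the upper bound, take $d=\lceil2C_1\log(k/\varepsilon)\rceil\le Cs$ and $R=\min(m,d/C_1)$. Then (4) gives $t\le C(s+s^2/k)^\sigma$, and Theorem 2 applies.

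For the lower bound, let $\mathcal Q$ be an $N$-atom prior with $\Delta_k\le\varepsilon$. Put $\ell=k-1$ and use Lemma 2 with $\vartheta=\theta+\ell\sigma$. For $1\le j\le2d$, define

$$\xi_j=\mathrm E\sum_{i_1,\ldots,i_\ell,\,i\ \mathrm{distinct}}p_{i_1}\cdots p_{i_\ell}\,r^{2d-j}p_i^j,\qquad r=1-p_{i_1}-\cdots-p_{i_\ell},$$

under $\mathcal P$, and define $\xi_j'$ in the same way under $\mathcal Q$. Summing $r^{2d}\{1-J(p_i/r)^2\}\le r^{2d}$ over $i$ gives

$$\sum_jc_j\xi_j'\le N\xi_1'.\tag{16}$$

Under $\mathcal P$, condition on the first $\ell$ draws being distinct, an event of probability $\pi_*$, say. The unsampled mass $r$ is then Beta$(\theta+\ell\sigma,\ell-\ell\sigma)$, or equal to one if $\ell=0$. It is independent of the normalized unsampled weights, which are those of PY(σ, ϑ) (Pitman 1996, Corollary 20). Since $\mathrm Er\ge c$,

$$\xi_j=\pi_*\,\mathrm E(r^{2d})\,\pi_\vartheta(j)\ge C^{-d}\pi_*\pi_\vartheta(j).$$

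Expanding $r^{2d-j}$ writes $\xi_j$ as a signed combination of partition probabilities with $k$ cells. Taking absolute values of the coefficients replaces $r^{2d-j}$ by $(2-r)^{2d-j}\le4^d$. Hence

$$|\xi_j'-\xi_j|\le2\varepsilon\,4^d\pi_*\pi_\vartheta(j)\le C^d\varepsilon\,\xi_j.$$

Dividing (16) by $\xi_1$ and using Lemma 2, we obtain

$$N(1+C^d\varepsilon)\ge L_d(\vartheta)-kC^d\varepsilon.$$

Take $d=\lfloor cs\rfloor$ with $C^d\varepsilon\le1$. If $d=0$, then $s$ is bounded and $N\ge k$ suffices. Otherwise $N\ge k$ gives $3N\ge L_d(\vartheta)$. By (6) and the standard bounds for ratios of gamma functions,

$$\sigma L_d(\vartheta)+\vartheta=\frac{d!}{(1-\sigma)^{[d]}}\cdot\frac{\Gamma(\vartheta+\sigma+d)}{\Gamma(\vartheta+d)}\cdot\frac{\Gamma(\vartheta+1)}{\Gamma(\vartheta+\sigma)}\ge c\,d^\sigma(k+d)^\sigma k^{1-\sigma}.$$

The result follows because $\vartheta\le Ck\le CN$. □

*Proof of Theorem 5:* Given the partition, the distinct values of $\mathbf Y$ are iid $H$ under both priors. On $\{D\le k\}$, the two laws of $\mathbf Y$ therefore have density ratio in $[e^{-\varepsilon},e^\varepsilon]$. After multiplication by the likelihood and normalization, the ratio is at least $e^{-2\varepsilon}$. This proves (5). The two prior laws of $\mathbf Y$ are within $1-e^{-\varepsilon}+\Pr_{\mathcal P}\{D>k\}$ in total variation, which gives the marginal bound.

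For (b), take a set $A$ with $H(A)>0$ and the kernel

$$f(0\mid y)=\tfrac12,\qquad f(1\mid y)=\tfrac121_A(y),\qquad f(2\mid y)=\tfrac121_{A^c}(y).$$

Observe $n$ ones followed by a zero. As $H(A)\to0$, the posterior given $D\le k$ concentrates on the two partitions in which the first $n$ observations share a cell. The posterior probability of $D=1$ tends to $\pi(n+1)/\pi(n)$ under $\mathcal P$, and to $\pi_{\mathcal Q}(n+1)/\pi_{\mathcal Q}(n)$ under $\mathcal Q$.

These ratios lie in $[0,1]$ and differ by at most η. Multiplying them over $n<j$ gives $|\pi_{\mathcal Q}(j)-\pi(j)|\le j\eta$. Since $\pi(j)\ge(1+\alpha)^{-j}$, the relative errors for $j\le2d$ are at most $C^d\eta$. The argument following (15) now applies with η in place of ε. □
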